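# Small random initialization wastes no samples: Overparameterized matrix completion at the exact identifiability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reveal the off-diagonal entries of an $n\times n$ positive semidefinite matrix of rank $r$ in random order. Until every row contains $r$ revealed entries, the matrix is not identifiable. We prove that gradient descent from small random initialization completes it from the very entry at which this obstruction disappears. The result holds for fixed rank, bounded condition number, and every incoherent matrix whose factor rows do not cluster near a hyperplane. The factorization may have any width $k\ge r$, the step size is constant, and no regularization, trimming or projection is used. Any prescribed inverse polynomial accuracy is reached in $O(\log^4 n)$ iterations. For $r\ge2$, we also show that nuclear norm minimization still fails after order $n(\log n)^{2/3}$ further entries have been revealed.

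## 1 Introduction

An overparameterized matrix factorization can fit a small set of measurements in many ways, most of which are unrelated to the matrix that produced them. Gradient descent from a small initialization nevertheless tends to find the right one. Li, Ma and Zhang [1] and Stöger and Soltanolkotabi [2] proved this under the restricted isometry property, and [2] asked for an extension to matrix completion. Ma and Fattahi [3] gave such an extension.

These guarantees use enough data for nuclear norm minimization to succeed as well. Experiments suggest that more is true: when data are scarce, gradient descent can complete matrices that the convex relaxation cannot [4, 5]. This raises the following question.

> *How many more entries does overparameterized gradient descent need than exact rank minimization?*

For a natural class of matrices of bounded rank, we give an exact answer.

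> *None. Gradient descent succeeds as soon as the revealed entries determine the matrix.*

At that moment a typical row has about $\log n$ observed entries, while some rows have only $r$. The sampling operator is therefore far from an isometry, even on the tangent space at the ground truth. Our analysis shows that poorly observed rows do not disturb the rest of the trajectory. It also shows that they are learned before the superfluous columns of the factorization can fit their residuals.

## 2 Matrix completion via non-convex optimization

The unknown matrix is $XX^T$, where $X\in\mathbb R^{n\times r}$ has rows $x_1,\dots,x_n$. Order the pairs $\{i,j\}$, $i\ne j$, uniformly at random, and let $\Omega_m$ consist of the first $m$ pairs. We regard $\Omega_m$ as a graph, write $\partial j$ for the set of neighbors of $j$, and put $d_j=|\partial j|$ and $D=2m/(n-1)$.

For $U\in\mathbb R^{n\times k}$ with rows $u_i$, the loss is
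$$f(U)=\frac1{2D}\sum_{\{i,j\}\in\Omega_m}\big(\langle u_i,u_j\rangle-\langle x_i,x_j\rangle\big)^2 .$$
Let $G$ be the adjacency matrix divided by $D$, and let $\circ$ be the entrywise product. Gradient descent reads
$$U_{t+1}=U_t-\mu\nabla f(U_t)=(I+\mu S_t)U_t,\qquad S_t=G\circ(XX^T-U_tU_t^T).$$
The entries of $U_0$ are i.i.d. Gaussian with mean zero and variance $\alpha^2/k$, independent of the ordering. The algorithm does not need to know $r$, since $k=n$ is allowed.

## 3 Main results

**Definition 3.1 (Regular matrices).** The matrix $XX^T$ is *$K$-regular* if we can take $X=V\Lambda^{1/2}$, where $V^TV=nI$, $K^{-1}I\preceq\Lambda\preceq I$, and the rows $v_i$ of $V$ satisfy:

1. $\|v_i\|\le K$ for all $i$;
2. $\#\{i:|\langle v_i,w\rangle|\le s\}\le Ksn$ for all unit vectors $w$ and all $s\ge(\log n)^{-2}$.

Condition 1 is incoherence. Condition 2 excludes examples such as block diagonal matrices, where $r$ random entries of a row often fail to determine it. Factors with i.i.d. rows from a bounded density of compact support, with any covariance, are regular with high probability after rescaling. This follows from the uniform law of large numbers for slabs.

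**Definition 3.2 (Hitting time).** Let $m_\star$ be the first $m$ for which $\Omega_m$ has minimum degree $r$.

By [6], $m_\star=\frac n2(\log n+(r-1)\log\log n+O_{\mathbb P}(1))$. If $m<m_\star$, some $x_i$ can be moved along a unit vector orthogonal to all its neighbors. This changes no observation and moves $XX^T$ by order $\sqrt n$ in Frobenius norm. Thus no method can succeed before $m_\star$.

### 3.1 Gradient descent succeeds at the hitting time

**Theorem 3.3.** Fix $r\ge1$, $K\ge1$ and $\varepsilon\in(0,1)$. There are $\mu_0(r,K)>0$ and $\beta_0(r,K,\varepsilon)$ with the following property. Fix $0<\mu\le\mu_0$ and $\beta\ge\beta_0$, set $\alpha=n^{-\beta}$, and let $n$ be sufficiently large.

For every $K$-regular matrix $XX^T$ of rank $r$, the following holds with probability at least $1-\varepsilon$ over the ordering. For each $m$ with $m_\star\le m\le Kn\log n$ and each width $k\ge r$,
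$$\|U_{\hat t}U_{\hat t}^T-XX^T\|_F\le\alpha^{1/5}$$
with probability at least $1-C/n$ over $U_0$. Here $\hat t\le C\log^4n$ depends only on $n$, $m$ and the fixed parameters, and $C$ depends only on the fixed parameters.

**Interpretation.** The first $O(\log n)$ iterations align the iterates with the ground truth and carry them past the saddle points. The remaining iterations are spent on the poorly observed rows, whose local least squares problems can have singular values of order $1/\log n$. While these rows converge, we bound the growth of the superfluous columns by a power of $n$. The initialization scale absorbs this power, which is why $\beta_0$ depends on $\varepsilon$. For bounded $k$, the total cost is $n\operatorname{polylog}(n)$ arithmetic operations.

### 3.2 Nuclear norm minimization needs more entries

**Theorem 3.4.** Fix $r\ge2$ and $K\ge1$, and let $XX^T$ be $K$-regular of rank $r$. There is $c(r,K)>0$ such that, with probability $1-o(1)$, for every
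$$m\le\tfrac n2\big(\log n+c(\log n)^{2/3}\big)$$
some positive semidefinite matrix agrees with $XX^T$ on $\Omega_m$ and has strictly smaller trace.

Hence there is a window of order $n(\log n)^{2/3}$ sample sizes in which gradient descent succeeds and nuclear norm minimization fails, with or without a semidefinite constraint.

## 4 Related work

**Sample size for matrix completion.** Order $n\log n$ entries are necessary [7]. For bounded rank, incoherence and condition number, $Cn\log n$ entries with a large constant $C$ suffice for trimmed spectral methods followed by local search [8], nuclear norm minimization [9], and gradient descent from spectral initialization [10]. Cai, Lu and You [11] recently obtained near-optimal dependence on the rank for Riemannian methods. For small initialization, Kim and Chung [12] treat rank one and Ma and Fattahi [3] treat overparameterized models, both with additional logarithmic factors. Most of these results allow growing rank, which ours does not. None reaches $m_\star$.

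**Identifiability.** Lew, Nevo, Peled and Raz [13] proved a hitting time theorem for the related problem of generic rigidity. Hamaguchi and Tanigawa [14] obtained sharp sample bounds for unique completion of generic tensors. These results concern uniqueness and do not analyze an algorithm.

**Implicit regularization.** Gunasekar et al. [15] conjectured that small initialization selects the solution of least nuclear norm. Counterexamples appear in [5, 16]. Theorems 3.3 and 3.4 separate the two methods under uniform random sampling, for every regular matrix of rank at least two.

**Techniques.** Our decomposition into signal and noise is modeled on [1, 2]. In particular, transporting the signal subspace along the trajectory comes from [1]. Decoupling through auxiliary sequences follows [17, 18], and Stöger and Zhu [19] combine such sequences with a net. The logarithmic gain in the Chernoff bound in Appendix A is also used in [18]. Lemma 6.3 is a weighted estimate of Combes–Thomas type [20]. The separation of low-degree vertices is a classical feature of hitting time proofs [21].

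## 5 Overview and key ideas of the proof

### 5.1 Decomposition into signal and noise

Set $Y_0=V$ and
$$M_t=\tfrac1nV^TS_tY_t,\qquad Y_{t+1}=(I+\mu S_t)Y_t(I+\mu M_t)^{-1}.$$
The inverse exists at all times we consider, because $M_t$ stays bounded. Define
$$A_t=\tfrac1nV^TU_t,\qquad P_t=A_tA_t^T,\qquad W_t=Y_t-V,\qquad N_t=U_t-Y_tA_t .$$
We call $Y_tA_t$ the signal and $N_t$ the noise. Direct substitution gives $V^TW_t=0$, $V^TN_t=0$, and
$$A_{t+1}=(I+\mu M_t)A_t+\tfrac\mu nV^TS_tN_t,\qquad N_{t+1}=N_t+\mu\big(I-\tfrac1nY_{t+1}V^T\big)S_tN_t. \tag{1}$$
We will show that $P_t$ approaches $\Lambda$ and $W_t$ approaches zero, while $N_t$ stays negligible.

### 5.2 The spectral and saddle avoidance phases

Call a vertex *strong* if its neighbors span $\mathbb R^r$ robustly, and *weak* otherwise. A strong row of $Y_t$ obeys a contractive recursion, provided most of its neighbors are accurate. We must verify this proviso at every vertex and every time.

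Rows interact through a few $r\times r$ matrices, such as $P_t$, and through the centered adjacency matrix, which has small norm. If the $r\times r$ matrices are prescribed in advance, the whole system is contractive. Over $O(\log n)$ steps, they have only $\exp(O(\log^2n))$ possible histories at precision $1/n$. Removing order $\log n$ vertices at once gives a tail bound strong enough to cover all these histories.

### 5.3 The refinement phase

Weak vertices lie far apart, and their influence decays quickly with graph distance. Each therefore solves its own least squares problem almost independently. We bound the time integral of the largest residual among these problems, and this controls the growth of $N_t$.

## 6 Preliminaries

### 6.1 Notation

Rows are row vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. From now on, $C$, $c$ and $O(\cdot)$ depend only on $r$ and $K$. Terms $o(1)$ may depend on all fixed parameters and are uniform in time, vertices, $m$ and $k$. We assume $\beta\ge20$ and put
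$$E=G-\tfrac1n\mathbf 1\mathbf 1^T,\qquad\delta=D^{-1/2},\qquad\theta=D^{-1/4},\qquad\xi=\alpha^{0.4}.$$

For an array $a=(a_j)_{j\le n}$ of vectors or $r\times r$ matrices, let $|a|=(\|a_j\|)_j$ and $\operatorname{rms}(a)=(\frac1n\sum_j\|a_j\|^2)^{1/2}$. We write $(Ga)_j=\sum_lG_{jl}a_l$, and likewise for $E$. Products of arrays are taken vertex by vertex. For instance, $\Gamma^\star=G(v^Tv)$ is the array of local Gram matrices $\Gamma_j^\star=\frac1D\sum_{l\in\partial j}v_l^Tv_l$.

We use the elementary bounds
$$\operatorname{rms}(Ea)\le C\|E\|\operatorname{rms}(a),\qquad|Ea|\le G|a|+\operatorname{rms}(a)\mathbf 1, \tag{2}$$
$$\|E\circ(FH^T)\|\le\|E\|\max_j\|F_j\|\max_j\|H_j\|, \tag{3}$$
where $F_j,H_j$ are rows. For (3), expand $FH^T$ over columns and apply Cauchy–Schwarz.

### 6.2 The sampling graph

**Lemma 6.1.** There are $C_0\ge1$ and $\gamma\in(0,1]$, depending on $r,K$, and $\varepsilon_1(r,K,\varepsilon)>0$ with the following property. With probability at least $1-\varepsilon/2$, the vertices split into a nonempty set $\mathcal W$ of weak vertices and a set $\mathcal S$ of strong vertices such that, for all $m_\star\le m\le Kn\log n$:

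- **(G1)** $\frac12\log n\le D\le3K\log n$, $\ \max_jd_j\le C_0D$, and $\|E\|\le C_0\delta$.
- **(G2)** $|\mathcal W|\le n^{0.1}$, distinct weak vertices have distance at least $0.7\log n/\log\log n$, and $\Gamma_j^\star\succeq3\gamma I$ for $j\in\mathcal S$.
- **(G3)** $\sigma_{\min}(X_{\partial j})\ge\eta d_j^{3/2}$ for all $j$, where $\eta=\varepsilon_1/\log n$.

Here $X_{\partial j}$ consists of the rows indexed by $\partial j$. Decreasing $\varepsilon_1$, we may assume $\eta^2d_j^3\le D$. Let $i(j)$ be a weak vertex nearest to $j$, and put $K_1=C_0K^2+1$. The lemmas of this section are proved in the appendices.

### 6.3 Contraction and locality

A *path* is a sequence $(P_t,M_t,\bar\Gamma_t,\bar\Psi_t)_{0\le t\le T}$ of $r\times r$ matrices. It is *admissible* if, for all indices in range:

- $0\preceq P_t\preceq4I$;
- $\|M_t-(\Lambda-P_t)\|$, $\|\bar\Gamma_t-I\|$ and $\|\bar\Psi_t-I\|$ are at most $\theta$;
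- $\|P_{t+1}-(I+\mu M_t)P_t(I+\mu M_t)^T\|\le\mu\theta$.

**Lemma 6.2 (Contraction of a row).** Along an admissible path, let
$$z_{t+1}=(z_t-\mu z_tP_t\Gamma_t+\mu h_t)(I+\mu M_t)^{-1},\qquad0\preceq\Gamma_t\preceq K_1I. \tag{4}$$
Then
$$\|z_{t+1}\|\le\big(1-\tfrac\mu{2K}\big)\|z_t\|+C\mu(\|z_tP_t\|+\|h_t\|). \tag{5}$$
If also $\Gamma_t\succeq\gamma'I$ for a fixed $\gamma'>0$, then for large $n$ and $t_0\le t\le T+1$,
$$\|z_t\|\le C'(1-c'\mu)^{t-t_0}\|z_{t_0}\|+C'\mu\sum_{s=t_0}^{t-1}(1-c'\mu)^{t-1-s}\|h_s\|,$$
where $c',C'>0$ depend only on $r,K,\gamma'$.

Let $c_0\le1/K$ be a valid value of $c'$ for $\gamma'=\gamma$. Fix $R\ge K$ such that, in this case, $\|z_0\|\le K$ and $\sup_t\|h_t\|\le KK_1+1$ imply $\sup_t\|z_t\|\le R$. Write
$$(\mathcal Fh)_t=\mu\sum_{s=t_0}^{t-1}(1-c_0\mu)^{t-1-s}h_s .$$

A positive sequence $\omega$ is *slow* if $\omega_{t+1}\ge(1-c_0\mu/2)\omega_t$. Sums of slow sequences are slow, and $\mathcal F\omega\le C\omega$. Considering $\max_tx_t/\omega_t$ on a finite interval gives, for nonnegative $x$ and slow $\omega$,
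$$x\le C\omega+o(1)\,\mathcal Fx\quad\Longrightarrow\quad x\le2C\omega. \tag{6}$$

**Lemma 6.3 (Locality).** Assume (G1) and (G2). Let $z_t,\phi_t\in\mathbb R_{\ge0}^n$ and $g_t\ge0$, with $\phi_t$ supported on $\bigcup_{i\in\mathcal W}\partial i$. Suppose that, entrywise for $t_0\le t\le T+1$,
$$z_t\le C(1-c_0\mu)^{t-t_0}z_{t_0}+C\,\mathcal F(Gz+\phi+g\mathbf 1)_t .$$
Fix a vertex $j$. Let $\omega$ be slow, with $\|z_{t_0}\|\le\omega_{t_0}$ and
$$\|\phi_t|_{\partial i(j)}\|+n^{-0.1}\max_{i\in\mathcal W}\|\phi_t|_{\partial i}\|+n^{0.06}\big(\operatorname{rms}(z_t)+g_t\big)\le\omega_t\qquad(t_0\le t\le T).$$
Then $\|z_t|_{\partial j}\|\le C\omega_t$ for $t_0\le t\le T+1$.

### 6.4 Reference sequences

Define
$$T_0=\Big\lceil\frac{25K\log n}\mu\Big\rceil,\qquad T_1=T_0+\Big\lceil\frac{3K\beta\log n}\mu\Big\rceil,\qquad T_2=T_1+\Big\lceil\frac{6\log n}{c_0\mu}\Big\rceil .$$
For each $T\le T_2$, fix a $1/n$-net, in the supremum norm, inside the set of admissible paths. These nets can be chosen with at most $\exp(C'D^2)$ elements in total, where $C'$ may depend on $\mu$ and $\beta$.

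Let $\Pi_1$ and $\Pi_2$ be the Frobenius projections onto $\{\Gamma:\gamma I\preceq\Gamma\preceq K_1I\}$ and $\{\Psi:\|\Psi\|\le K_1\}$. The *reference sequence* of an admissible path starts at $y'_{j,0}=v_j$ and evolves by
$$\Gamma'_{j,t}=\Pi_1\big(\bar\Gamma_t+(E(y_t'^Ty_t'))_j\big),\qquad\Psi'_{j,t}=\Pi_2\big(\bar\Psi_t+(E(v^Ty_t'))_j\big),$$
$$y'_{j,t+1}=\big(y'_{j,t}-\mu y'_{j,t}P_t\Gamma'_{j,t}+\mu v_j\Lambda\Psi'_{j,t}\big)(I+\mu M_t)^{-1}.$$
Its rows are bounded by $R$, whatever the graph.

**Lemma 6.4.** With probability $1-o(1)$, simultaneously for all $m$ with $\frac12\log n\le D\le3K\log n$ and all paths in the nets,
$$\max_{j,t}\,(G|y'_t-v|)_j=o(1).$$

From now on, fix a graph satisfying the conclusions of Lemmas 6.1 and 6.4. We also assume $\|U_0\|_F\le2\alpha\sqrt n$, which fails with probability at most $e^{-cn}$.

## 7 Analysis of the spectral and saddle avoidance phases

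We often omit the time index and use a superscript $+$ for the next step. Let $y_j,w_j$ be the rows of $Y,W$, and put $Z=V\Lambda V^T-YPY^T$. For $i\in\mathcal W$, let $e_i=(Z_{il})_{l\in\partial i}$ be the column vector of residuals at $i$. The global errors are
$$\pi=\|P-\Lambda\|,\qquad\rho=\operatorname{rms}(1_{\mathcal S}w),\qquad\sigma=\rho+n^{-0.4}\max_{i\in\mathcal W}\|w_i\| .$$
Note that $\|W\|_F\le\sqrt n\,\sigma$. The contributions of strong neighbors are described by
$$\Gamma=G(1_{\mathcal S}y^Ty),\qquad\Psi=G(1_{\mathcal S}v^Ty),\qquad\Gamma^\circ=G(1_{\mathcal S}v^Tv).$$
Let $\bar\Gamma$ and $\bar\Psi$ be the means of the arrays $1_{\mathcal S}y^Ty$ and $1_{\mathcal S}v^Ty$. A vertex $j$ has at most one weak neighbor $i$. Put $\varphi_j=Z_{ij}y_i/D$ if it has one, and $\varphi_j=0$ otherwise.

Let $\tau>0$ be a sufficiently small constant depending only on $r,K$. A time is *controlled* if:

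- **(H1)** $\|y_l\|\le R$ for $l\in\mathcal S$, and $\max_j(G|1_{\mathcal S}w|)_j\le\gamma/(2R)$;
- **(H2)** $\|y_i\|^2\le\tau D$ for $i\in\mathcal W$;
- **(H3)** $\sigma\le D^{-1/3}$, $\|A\|\le2$, and $\|N\|_F\le\alpha^{1/2}$.

Time $0$ is controlled. At a controlled time, $\|S-G\circ Z\|_F\le C\sqrt{n\alpha}$. Hence every row $y_j$ satisfies (4) with matrix $\Gamma_j$ and forcing $v_j\Lambda\Psi_j+\varphi_j+O(\xi)$. Subtracting $v_j$ shows that $w_j$ satisfies (4) with the same matrix and forcing
$$h_j=v_j(\Lambda\Psi_j-P\Gamma_j-M)+\varphi_j+O(\xi). \tag{7}$$

**Lemma 7.1.** Suppose that times $0,\dots,T$ are controlled. Then the path $(P_t,M_t,\bar\Gamma_t,\bar\Psi_t)_{t\le T}$ is admissible, and at these times:

1. $\|\Gamma_j\|,\|\Psi_j\|\le K_1$ for all $j$, and $\Gamma_j\succeq\gamma I$ for $j\in\mathcal S$.
2. $\|e_i\|\le C\sqrt D(1+\|y_i\|)$ and $\|\varphi_j\|\le C(1+\|y_i\|^2)/D$ for $i\in\mathcal W$, $j\in\partial i$.
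3. $\|M-(\Lambda-P)\|\le C(\delta\pi+\delta\sigma+\sigma^2+\xi)$.
4. $\operatorname{rms}(h)\le C(\delta\pi+\delta\sigma+\sigma^2+\xi)+n^{-0.45}\max_i\|e_i\|$.
5. $\|S\|\le C$ and $\|N^+\|_F\le(1+C\mu\min\{\sqrt\tau,\|S\|\})\|N\|_F$.

Moreover, $\|A_{T+1}\|\le2$ and $\|y_{l,T+1}\|\le R$ for $l\in\mathcal S$.

*Proof.* By (H1), $\Gamma_j$ and $\Psi_j$ are within $\gamma$ of $\Gamma_j^\circ$. Also $0\preceq\Gamma^\star_j-\Gamma_j^\circ\preceq K^2D^{-1}I$. This gives item 1. Item 2 follows from $|Z_{il}|\le K^2+4R\|y_i\|$.

Since $G\circ Z=Z/n+E\circ Z$ and $V^TW=0$,
$$M=\Lambda-P-\tfrac1nPW^TW+\tfrac1nV^T(E\circ Z)Y+O(\xi).$$
We decompose
$$Z=V(\Lambda-P)V^T-WPV^T-YPW^T. \tag{8}$$
A term $FH^T$ of (8) contributes at most $C\delta\operatorname{rms}(|v||F|)\operatorname{rms}(|H||y|)$ to $\frac1nV^T(E\circ Z)Y$. Since $\operatorname{rms}(y)\le C$ and $\operatorname{rms}(|w||y|)\le C\sigma$, item 3 follows.

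For item 4, write
$$\Lambda\Psi-P\Gamma-M=(\Lambda-P)(\Gamma^\circ-I)+\Lambda(\Psi-\Gamma^\circ)-P(\Gamma-\Gamma^\circ)-(M-\Lambda+P). \tag{9}$$
By (2), $\operatorname{rms}(\Gamma^\circ-I)\le C\delta$. The mean of $1_{\mathcal S}v^Tw$ equals $-\frac1n\sum_{i\in\mathcal W}v_i^Tw_i=O(\delta\sigma)$. Splitting $G$ into the mean and $E$ therefore bounds $\operatorname{rms}(\Psi-\Gamma^\circ)$ and $\operatorname{rms}(\Gamma-\Gamma^\circ)$ by $C(\delta\sigma+\sigma^2)$. Finally, $\operatorname{rms}(\varphi)\le n^{-0.45}\max_i\|e_i\|$ by (G2) and (H2).

For item 5, the $\mathcal S\times\mathcal S$ block of $E\circ Z$ has norm $O(\delta)$ by (3). Outside this block, $Z/n$ has Frobenius norm $o(1)$, while $G\circ Z$ is supported on disjoint stars and has norm $\max_i\|e_i\|/D\le C\sqrt\tau$. Thus $\|E\circ Z\|\le C\sqrt\tau$ and $\|S\|\le C$. Since $ZN=-YPW^TN$, we get $\|SN\|_F\le C\sqrt\tau\|N\|_F$. Now use (1).

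Admissibility follows from (1), item 3, and $\bar\Gamma,\bar\Psi=I+O(\sigma^2+n^{-0.8})$. The bound on strong rows then follows from the definition of $R$. Lastly, $A^+=(I-\mu P)A+\mu(\Lambda+O(\theta))A+O(\xi)$ gives
$$\|A^+\|\le\|A\|(1-\mu\|A\|^2+2\mu)+O(\xi)\le2.\qquad\square$$

The next lemma shows that the signal reaches its correct size.

**Lemma 7.2.** With probability at least $1-C/n$ over $U_0$, the following holds for every $T$. If times $0,\dots,T$ are controlled, then $\pi_t=o(1)$ for $T_1\le t\le T$.

*Proof.* **Spectral phase.** Let $L=G\circ XX^T$. By (3), $L=XX^T/n+O(\delta)$. It has $r$ eigenvalues exceeding $1/(2K)$, and their eigenspace makes an angle $o(1)$ with the span of $V$. Hence
$$\sigma_r\big(V^T(I+\mu L)^{T_0}\big)\ge\tfrac12n^{10.5}.$$

An $r\times k$ Gaussian matrix with entry variance $1/k$ has least singular value at least $1/n$ with probability $1-C/n$, uniformly in $k\ge r$. To see this, bound the distance of each row from the span of the others.

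For $t\le T_0$ we have $\|U_t\|_F\le\alpha n^C$ and $\|S_t-L\|\le\|U_t\|_F^2$. Thus $U_{T_0}$ is within $\alpha^3n^C\le\alpha$ of $(I+\mu L)^{T_0}U_0$ when $\beta_0$ is large. With Lemma 7.1(5), we obtain
$$\sigma_r(A_{T_0})\ge\alpha n^8,\qquad\|N_{T_0}\|_F\le\alpha n .$$

**Saddle avoidance.** Put $Q=P^{-1}$ and $q=\|Q-\Lambda^{-1}\|$. As long as $\|N\|_F^2\|Q\|\le n^{-2}$, equation (1) gives
$$Q^+=(I+\mu M)^{-T}Q(I+\mu M)^{-1}+O(\|Q\|/n).$$
Insert $M=\Lambda-P+O(\theta)$, and use $\pi\le4\min\{q,1\}$ together with
$$(\Lambda-P)Q+Q(\Lambda-P)=\Lambda(Q-\Lambda^{-1})+(Q-\Lambda^{-1})\Lambda .$$
The result is
$$q^+\le\big((1-\mu/K)^2+C\mu^2\big)q+C\theta(1+q)\le(1-\mu/K)q+C\theta .$$
Hence $q_t\le2\alpha^{-2}n^{-16}(1-\mu/K)^{t-T_0}+o(1)$. On the other hand,
$$\|N_t\|_F^2\le\min\{\alpha,\ \alpha^2n^2(1+C\mu\sqrt\tau)^{2(t-T_0)}\}.$$
For small $\tau$, the condition $\|N\|_F^2\|Q\|\le n^{-2}$ therefore persists. For $t\ge T_1$ we get $\pi_t\le4q_t=o(1)$. $\square$

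We assume this event from now on. The main result of this section is that control lasts until $T_2$.

**Theorem 7.3.** All times $t\le T_2$ are controlled, and $\|N_{T_2}\|_F\le\alpha^{0.8}$. For $i\in\mathcal W$, the numbers $b_i=1+\max_{t\le T_2}\|y_{i,t}\|$ satisfy
$$b_i^2\le\min\{C\beta d_i,\ \tau^2D\}. \tag{10}$$

*Proof.* Let $\zeta=c\tau^2/\beta$ with $c$ sufficiently small. Assume inductively that times $0,\dots,T$ are controlled, where $T<T_2$. Assume also that $\|y_i\|^2\le\sqrt D$ at these times for each weak $i$ with $d_i>\zeta D$.

**Step 1: Neighborhoods are accurate.** Choose a path in the net within $1/n$ of the actual path, and let $y'$ be its reference sequence. Set $z=1_{\mathcal S}|y-y'|$. For strong $j$, the difference $y_j-y'_j$ starts at zero and satisfies (4) with matrix $\Gamma_j$. Its forcing has norm at most
$$C\big(\|\Gamma_j-\Gamma_j'\|+\|\Psi_j-\Psi_j'\|+\|\varphi_j\|+1/n\big).$$

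By Lemma 7.1(1), $\Pi_1$ fixes $\Gamma_j=\bar\Gamma+(E(1_{\mathcal S}y^Ty))_j$. Projections are nonexpansive, so
$$\|\Gamma_j-\Gamma_j'\|\le C/n+C\|(Ea)_j\|,\qquad a=1_{\mathcal S}y^Ty-y'^Ty',\qquad|a|\le C(z+1_{\mathcal W}).$$
The analogous bound holds for $\Psi_j-\Psi'_j$. Lemma 6.2, the first inequality in (2), and (6) give $\operatorname{rms}(z_t)\le n^{-0.44}$.

By the second inequality in (2), Lemma 6.3 applies with $\phi=|\varphi|+G1_{\mathcal W}$, $g=n^{-0.44}$, and a constant sequence $\omega$. We bound $\phi$ by Lemma 7.1(2), use $(Gz)_j\le C\delta\|z|_{\partial j}\|$, and add the estimate of Lemma 6.4. For all $j$ and $t\le T+1$, this gives
$$(G|1_{\mathcal S}w_t|)_j\le o(1)+\frac CD\max_{s\le T}\|y_{i(j),s}\|^2. \tag{11}$$
The right side is at most $o(1)+C\tau$. With Lemma 7.1, this proves (H1) at time $T+1$.

**Step 2: Weak rows.** Let $i\in\mathcal W$ and $\tilde e_l=\langle x_i,x_l\rangle-\langle u_i,u_l\rangle$. Then $2\tilde e_l\langle u_i,u_l\rangle\le K^4-\tilde e_l^2$. The neighbors of $i$ are strong and have bounded rows, so
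$$\|u_i^+\|^2\le\|u_i\|^2+\frac\mu D\sum_{l\in\partial i}(K^4-\tilde e_l^2)+\frac{C\mu^2}D\sum_{l\in\partial i}\tilde e_l^2\le\|u_i\|^2+\frac{\mu K^4d_i}D .$$
Since $\mu T_2\le C\beta D$, we have $\|u_i\|^2\le C\beta d_i$. Moreover, $\|y_iP\|\le2\|u_i\|+1$. Inequality (5) now gives $(1+\|y_i\|)^2\le C\beta d_i$ up to time $T+1$. If $d_i\le\zeta D$, this is at most $\tau^2D$.

If $d_i>\zeta D$, then (11) with $j=i$ and the additional induction hypothesis give $\Gamma_i=\Gamma_i^\star+o(1)$. By (G3), $\Gamma_i\succeq\frac18\varepsilon_1^2\zeta^3I$. Lemma 6.2 then bounds $\|y_i\|$ independently of $n$ up to time $T+1$. This proves the additional hypothesis, (H2), and the bounds (10) up to that time.

**Step 3: Global bounds.** Lemmas 6.2 and 7.1(4) give $\rho_{T+1}\le C\delta$, so $\sigma_{T+1}\le D^{-1/3}$. For small $\tau$, Lemma 7.1(5) gives
$$\|N_{T+1}\|_F\le2\alpha\sqrt n\,\exp(C\sqrt\tau\,\beta\log n)\le\alpha^{0.8}.$$
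Thus (H3) holds at time $T+1$. $\square$

## 8 Analysis of the refinement phase

Weak rows evolve on a longer time scale. Put
$$\nu=\mu/D,\qquad s=s_t=\nu\max\{t-T_2,0\},\qquad a=c_0/(2K_1).$$
Let $\hat t$ be the first time with $e^{-a\eta^2s}\le\alpha^{1/4}$. Then $\hat t\le C\beta\mu^{-1}\varepsilon_1^{-2}\log^4n$.

**Theorem 8.1.** All times $t\le\hat t$ are controlled, and $\pi_{\hat t}+\sigma_{\hat t}\le n^{-0.3}\alpha^{1/4}$.

*Proof.* For a weak vertex $i$, let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $X_{\partial i}^TX_{\partial i}$, and set $\lambda_{r+1}=D$. These numbers lie in $[\eta^2d_i^3,K_1D]$. Also set $\lambda_0=\eta^2$. With $\kappa_0=1$ and $\kappa_1=\dots=\kappa_{r+1}=b_i$, define the envelopes
$$H_i(t)=\sum_{\ell=0}^{r+1}\kappa_\ell\sqrt{\lambda_\ell}\,e^{-a\lambda_\ell s},\qquad F(t)=\eta e^{-a\eta^2s}.$$
Both are slow. For $t\le\hat t$ they satisfy
$$n\xi\le F\le H_i\le D^3F,\qquad H_i\le Cb_i\sqrt D .$$

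We prove by induction that all times are controlled and that, for $t\ge T_1$ and $i\in\mathcal W$,
$$\|e_i\|\le BH_i,\qquad\|w_i\|\le Bb_ie^{-a\eta^2s}. \tag{12}$$
The constant $B\ge K$ depends only on $r,K$ and is fixed before $\tau$. The constants $C$ below do not depend on $B$. By Lemma 7.1(2) and Theorem 7.3, the claim holds up to $T_2$ if $B$ is large. Assume it holds up to $T$, where $T_2\le T<\hat t$.

**Step 1: Global errors.** Equation (1) gives $P^+=(I+\mu M)P(I+\mu M)^T+O(\mu\xi)$. For $T_1\le t\le T$ we have $\pi=o(1)$, so Lemma 7.1(3) yields
$$\pi^+\le(1-\mu/K)\pi+C\mu(\delta\sigma+\sigma^2+\xi).$$
Add the bound on $\rho$ from Lemmas 6.2 and 7.1(4), started at $T_1$. We have $\delta\sigma+\sigma^2=o(1)\sigma$, and (12) bounds the terms involving weak vertices. Hence (6) gives
$$\pi_t+\rho_t\le C(1-c_0\mu/2)^{t-T_1}+Cn^{-0.39}F(t)\qquad(T_1\le t\le T+1). \tag{13}$$
For $t\le T$, the same bound holds for $\sigma_t$ and $\|M_t\|$. By the choice of $T_2$,
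$$n(1-c_0\mu/2)^{t-T_1}\le F(t)/n\qquad(t\ge T_2). \tag{14}$$

**Step 2: Strong rows.** By (7) and (9), $z=1_{\mathcal S}|w|$ satisfies the recursion in Lemma 6.3, with $t_0=T_1$, $\phi=|\varphi|$ and $g=\pi+\|M\|+\xi$. By (12),
$$\|\phi|_{\partial i}\|=\|e_i\|\|y_i\|/D\le2B^2b_iH_i/D .$$
In view of (13), we may take
$$\omega_t=n(1-c_0\mu/2)^{t-T_1}+CB^2b_{i(j)}H_{i(j)}/D.$$
Using (14), we obtain
$$\|W_{\partial j\cap\mathcal S}\|_F\le CB^2b_{i(j)}H_{i(j)}/D\qquad(T_2\le t\le T+1). \tag{15}$$
In particular, $(G|1_{\mathcal S}w|)_j\le CB^2\tau^2$. This proves (H1) at time $T+1$.

**Step 3: Weak rows.** Fix $i\in\mathcal W$ and put $\Delta=(w_i\Lambda^{1/2})^T$. The identity
$$Z_{il}=-w_i\Lambda v_l^T-y_i\Lambda w_l^T-y_i(P-\Lambda)y_l^T$$
and (10), (12)–(15) give, for $T_2\le t\le T$ and small $\tau$,
$$e_i=-X_{\partial i}\Delta+e',\qquad\|e'\|\le CB^3\tau^2H_i+o(1)F\le H_i. \tag{16}$$
The update $y_i^+=(y_i+\nu e_i^TY_{\partial i}+O(\mu\xi))(I+\mu M)^{-1}$ becomes
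$$\Delta^+=(I-\nu X_{\partial i}^TX_{\partial i})\Delta+\nu X_{\partial i}^Te'+\nu\chi, \tag{17}$$
where
$$\|\chi\|\le\|W_{\partial i}\|_F\|e_i\|+n^{-0.3}F\le\frac{CB^3b_i}DH_i^2+n^{-0.3}F\le2\sum_\ell\kappa_\ell\lambda_\ell e^{-a\lambda_\ell s}.$$
The last inequality uses $b_i\kappa_\ell/D\le\tau^2$ and $n^{-0.3}\le\eta$.

For $\lambda,\lambda'\in(0,K_1D]$, summing a geometric series separately for $\lambda'\le2\lambda$ and $\lambda'>2\lambda$ gives
$$\nu\sum_{t'=T_2}^{t-1}(1-\nu\lambda)^{t-1-t'}e^{-a\lambda's_{t'}}\le\frac{C\,e^{-a\min\{\lambda,\lambda'\}s_t}}{\max\{\lambda,\lambda'\}}. \tag{18}$$

Let $\Delta_\lambda$ be the coordinate of $\Delta$ along an eigenvector of $X_{\partial i}^TX_{\partial i}$ with eigenvalue $\lambda$. At time $T_2$ it is $O(b_i)$. Its forcing in (17) is at most
$$2\nu\sum_\ell\kappa_\ell\big(\sqrt{\lambda\lambda_\ell}+\lambda_\ell\big)e^{-a\lambda_\ell s}.$$
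By (18), the initial value and the terms with $\lambda_\ell>\lambda$ contribute at most $Cb_ie^{-a\lambda s}$. Since $\lambda$ is itself one of $\lambda_1,\dots,\lambda_r$, we conclude that
$$|\Delta_\lambda|\le C\sum_{\ell:\lambda_\ell\le\lambda}\kappa_\ell\sqrt{\lambda_\ell/\lambda}\;e^{-a\lambda_\ell s}\qquad(T_2\le t\le T+1).$$

Consequently $\|w_i\|\le Cb_ie^{-a\eta^2s}$ and $\|X_{\partial i}\Delta\|\le CH_i$. The first bound extends (16) to time $T+1$. Since $C$ does not depend on $B$, this proves (12) at that time for $B$ large enough. It also gives $\|y_i\|^2\le4B^2\tau^2D\le\tau D$, which is (H2).

**Step 4: Noise.** Let $T_2\le t\le T$. Every strong vertex lies in some neighborhood, so (15) gives $\max_{l\in\mathcal S}\|w_l\|\le C\delta\max_iH_i$. By (3) and (8), the $\mathcal S\times\mathcal S$ block of $G\circ Z$ has norm at most $C(\pi+\sigma+\delta\max_{l\in\mathcal S}\|w_l\|)$. The remaining stars have norm $\max_i\|e_i\|/D$. Therefore
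$$\|S_t\|\le CB\max_iH_i(t)/D .$$

For $\ell\ge1$, (10) gives $b_i^2\le C\beta d_i\le C\beta(\lambda_\ell/\eta^2)^{1/3}$. Hence, uniformly in $i$,
$$b_i\sqrt{\lambda_\ell}\,e^{-a\lambda_\ell s}\le C\sqrt\beta\,\eta^{-1/3}\lambda_\ell^{2/3}e^{-a\lambda_\ell s}\le C\sqrt\beta\,\eta^{-1/3}s^{-2/3}e^{-a\eta^2s/2}.$$
The integral of the right side over $s>0$ is at most $C\sqrt\beta/\eta$, and the integral of $F$ is $1/(a\eta)$. Since $H_i$ decreases and $\nu H_i\le C$,
$$\mu\sum_{t=T_2}^T\|S_t\|\le CB\sqrt\beta\,\varepsilon_1^{-1}\log n .$$
Lemma 7.1(5) now yields
$$\|N_{T+1}\|_F\le\alpha^{0.8}\,n^{CB\sqrt\beta/\varepsilon_1}\le\alpha^{1/2},$$
provided $\beta_0$ is a large enough multiple of $B^2/\varepsilon_1^2$.

Finally, (12)–(14) give $\pi_{T+1}+\sigma_{T+1}\le n^{-0.3}F(T+1)$. This proves (H3), completes the induction, and gives the stated bound at $\hat t$. $\square$

## 9 Proof of the main results

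### 9.1 Proof of Theorem 3.3

Choose the constants in the order $C_0,\gamma,c_0,R$, then $\mu_0$ and $B$, then $\tau$, then $\varepsilon_1$, and finally $\beta_0$. For large $n$, the conclusions of Lemmas 6.1 and 6.4 hold together with probability at least $1-\varepsilon$. For each $m$ and $k$, the events required of $U_0$ have probability at least $1-C/n$. Theorem 8.1 and (8) then give, at time $\hat t$,
$$\|UU^T-XX^T\|_F\le\|Z\|_F+\xi\le Cn(\pi+\sigma)+\xi\le n\alpha^{1/4}\le\alpha^{1/5}.\qquad\square$$

### 9.2 Proof of Theorem 3.4

Generate the ordering from independent uniform labels in $[0,1]$ on the pairs. The pairs with label at most $p$ form an Erdős–Rényi graph $\mathcal G_p$.

Since $r\ge2$, a uniformly random unit vector $w$ satisfies $\mathbb P(|\langle v_l,w\rangle|\le s)\ge c_1s$ for all $l$ and $s\le1$, where $c_1=c_1(r,K)>0$. Set
$$d=\Big\lfloor\Big(\frac{c_1\log n}{3e}\Big)^{2/3}\Big\rfloor,\qquad s=\frac1{3\sqrt d},\qquad np=\log n+d/2 .$$
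By averaging, there is a unit vector $w$ such that, with $z_l=\langle v_l,w\rangle$, the set $\mathcal B=\{l:|z_l|\le s\}$ has at least $c_1sn$ elements. Since $\|z\|^2=n$ and $|z_i|\le K$, the disjoint set $\mathcal I=\{i:|z_i|\ge\frac12\}$ has at least $3n/(4K^2)$ elements.

For $i\in\mathcal I$, consider the event that $d_i=d$ and $\partial i\subset\mathcal B$ in $\mathcal G_p$. Its probability is
$$p_0=\binom{|\mathcal B|}dp^d(1-p)^{n-1-d}\ge\tfrac12\Big(\frac{|\mathcal B|p}d\Big)^de^{-np}\ge\frac{e^{d/2}}{2n}.$$
Two such events have joint probability $p_0^2/(1-p)$. By Chebyshev's inequality, at least $|\mathcal I|p_0/2\to\infty$ of them occur with high probability. Given one of them, $\partial i$ contains an edge with probability at most $d^2p=o(1)$. By Markov's inequality, with high probability some such $i$ has no edge inside $\partial i$.

Fix this $i$, and assume $z_i\ge\frac12$ by changing the sign of $w$. Let $\mathbf e_i$ be the standard basis vector, and let $z'$ equal $z$ on $\partial i$ and zero elsewhere. Then $\|z'\|\le\frac13$. Choose $q$ with $XX^Tq=z$, and put $g=\mathbf e_i/\sqrt3+\sqrt3z'$. For $u>0$, the matrix
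$$(I-u\mathbf e_iq^T)XX^T(I-uq\mathbf e_i^T)+ugg^T$$
is positive semidefinite. It differs from $XX^T$ by
$$-u(\mathbf e_iz^T+z\mathbf e_i^T)+u^2(q^Tz)\mathbf e_i\mathbf e_i^T+ugg^T.$$
This difference vanishes on every edge of $\mathcal G_p$. Its trace is at most $-u/3+u^2q^Tz$, which is negative for small $u$.

The same matrix is feasible for every subgraph of $\mathcal G_p$. With high probability, $\mathcal G_p$ has at least $\frac n2(\log n+d/4)$ edges, which proves the theorem. $\square$

## 10 Conclusion

For regular matrices of bounded rank, overparameterization and the use of plain gradient descent cost no samples. Recovery begins when the matrix becomes identifiable, which for $r\ge2$ is strictly before nuclear norm minimization succeeds.

The result is asymptotic, and the proof requires $n$ to be very large. Like [2], it bounds the error at a stopping time. The gap to the convex relaxation that we prove is of lower order than $m_\star$. It would be interesting to treat rectangular matrices and to find how fast the rank may grow before gradient descent falls behind the hitting time.

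## A Proofs for the sampling graph

We use the graphs $\mathcal G_p$ from Section 9.2 and two published facts.

- If $np=\log n+(r-1)\log\log n-\omega$ with $\omega$ fixed, the probability that $\mathcal G_p$ has minimum degree at least $r$ tends to $\exp(-e^\omega/(r-1)!)$ [6].
- If $np\ge\frac12\log n$, the adjacency matrix of $\mathcal G_p$ is within $C\sqrt{np}$ of its expectation in spectral norm, with probability at least $1-n^{-10}$ [22, Theorem 5.2].

The graph $\Omega_m$ is distributed as $\mathcal G_{D/n}$ conditioned on having $m$ edges, an event of probability at least $n^{-2}$. A property that fails with probability $O(n^{-10})$ in each $\mathcal G_{D/n}$ therefore holds for all relevant $m$ simultaneously, with probability $1-o(1)$.

### A.1 Proof of Lemma 6.1

Let $np_-=\log n+(r-1)\log\log n-\omega$ and $np_+=3K\log n$, where $\omega=\omega(r,\varepsilon)$ is large. With probability at least $1-\varepsilon/8$, we have $\mathcal G_{p_-}\subset\Omega_m\subset\mathcal G_{p_+}$ throughout the stated range of $m$.

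**(G1).** This follows from Chernoff's bound for edge counts and degrees, the spectral bound, and the preceding observation.

**(G2).** Put $s=0.01/K$ and fix an $s/(2K)$-net of the unit sphere in $\mathbb R^r$. Call $j$ weak if, for some $w$ in the net, at most $0.001\log n$ of its neighbors $l$ in $\mathcal G_{p_-}$ satisfy $|\langle v_l,w\rangle|>s$. For any other $j$,
$$\sum_{l\in\partial j}v_l^Tv_l\succeq0.001(s^2/4)\log n\cdot I,$$
which gives the bound on $\Gamma_j^\star$.

By regularity, each count above is binomial with mean at least $0.98\log n$. This remains true if we ignore any $\log n$ specified vertices. By Chernoff's bound, a vertex is weak with probability at most $n^{-0.96}$. Markov's inequality gives $|\mathcal W|\le n^{0.1}$ with high probability.

Now consider a potential path in $\mathcal G_{p_+}$ of length $\ell\le0.7\log n/\log\log n$. Ignore its vertices when forming the counts at its two endpoints. These counts are then independent of each other and of the edges of the path. The expected number of such paths with two weak endpoints is at most
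$$\sum_\ell n(np_+)^\ell n^{-1.92}=o(1).$$
If $\mathcal W$ is empty, move one arbitrary vertex into it.

**(G3).** For each $j$, list the other vertices in the order in which their pairs with $j$ are revealed. This list is uniform and independent of the degree $d_j^-$ in $\mathcal G_{p_-}$. The set $\partial j$ consists of its first $d_j$ entries, and $\max\{r,d_j^-\}\le d_j\le C\log n$.

Let $V_{(d)}$ consist of the rows of $V$ indexed by the first $d\le C\log n$ entries of the list. For a unit vector $w$ and $(\log n)^{-2}\le s\le1$, regularity gives
$$\tfrac1n\sum_l\exp(-\langle v_l,w\rangle^2/s^2)\le Cs.$$
Here sampling without replacement increases probabilities by at most a factor $2$. Markov's inequality thus gives $\mathbb P(\|V_{(d)}w\|\le2s\sqrt d)\le(Cs)^d$. A union bound over an $s/K$-net of size at most $Cs^{1-r}$ yields
$$\mathbb P\big(\sigma_{\min}(V_{(d)})\le s\sqrt d\big)\le C^ds^{d-r+1}.$$
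In the same range of $d$,
$$n\,\mathbb P(d_j^-\le d)\le2ne^{-np_-}\sum_{l\le d}\frac{(np_-)^l}{l!}\le2e^\omega(\log n)^{1-r}\Big(\frac{C\log n}d\Big)^d .$$
Take $s=\sqrt K\varepsilon_1d/\log n$. The powers of $\log n$ cancel in the product of the last two bounds. Summing over $d\ge r$ gives at most $Ce^\omega\varepsilon_1$, which is at most $\varepsilon/8$ for small $\varepsilon_1$. Since $\Lambda\succeq K^{-1}I$, this proves (G3). $\square$

### A.2 Proof of Lemma 6.4

Work in $\mathcal G_p$ with $p=D/n$. For independent Bernoulli$(p)$ variables $a_e$ and fixed $x_e\in[0,1]$, the exponential Markov inequality with parameter $\frac18\log D$ gives
$$\mathbb P\Big(\sum_ea_ex_e>D^{1/8}p\sum_ex_e+\frac{8u}{\log D}\Big)\le e^{-u}. \tag{19}$$
We apply (19) without conditioning on (G1), and evaluate the resulting bounds on the event (G1).

**Average accuracy.** Put $w'=y'-v$. Its rows satisfy (4) with forcing $v_j(\Lambda\Psi'_j-P\Gamma'_j-M)$. Both projections fix $I$, so Lemma 6.2 gives
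$$|w'|\le C\,\mathcal F\big(\theta\mathbf 1+|E(y'^Ty')|+|E(v^Ty')|\big).$$
Since the rows $y'_j$ are bounded, (2) gives $\operatorname{rms}(w'_t)\le C\theta$. Using $E(v^Tv)=\Gamma^\star-I$ and (2) again,
$$G|w'|\le C\,\mathcal F\big(\theta\mathbf 1+G|\Gamma^\star-I|+G^2|w'|\big). \tag{20}$$
It remains to show that the last two terms are $o(1)$ entrywise.

**The Gram matrices.** Fix $j$. For $l\ne j$, the numbers
$$x_l=\min\big\{1,\ \|\Gamma_l^\star-G_{lj}v_j^Tv_j-I\|/K_1\big\}$$
are independent of the edges at $j$. On (G1), the truncation is inactive and their mean is $O(\delta)$. Apply (19) with $u=D\sqrt{\log D}$. It gives $(G|\Gamma^\star-I|)_j=o(1)$ for all $j$, with failure probability smaller than any power of $1/n$.

**Second neighborhoods.** Fix a path in a net and a set $Q$ of at most $C_0D$ vertices. Define $y^Q$ on $Q^c$ by the reference recursion, with $E$ replaced by its principal submatrix on $Q^c$. This sequence is independent of all edges meeting $Q$, and its rows are bounded by $R$.

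Let $\Delta_t$ be the Frobenius distance between $y_t^Q$ and $y'_t$ on $Q^c$. On (G1), Lemma 6.2 gives $\Delta\le C\delta\,\mathcal F(\Delta+\sqrt{|Q|})$. Thus $\Delta_t\le C$ by (6). In particular,
$$\sum_{l\notin Q}\|y^Q_{l,t}-v_l\|\le C\theta n.$$

Apply (19) to the pairs $(l',l)\in Q\times Q^c$, with weights $\|y^Q_{l,t}-v_l\|/(2R)$ and $u=D^2\sqrt{\log D}$. On (G1), the resulting bound is
$$\sum_{l'\in Q}\ \sum_{l\in\partial l'\setminus Q}\|y^Q_{l,t}-v_l\|\le CD^{15/8}+\frac{CD^2}{\sqrt{\log D}}=o(D^2).$$
The number of choices of path, time and set $Q$ is at most $\exp(C'D^2)$, which is $e^{o(u)}$. The bound therefore holds for all of them, again with superpolynomially small failure probability.

Replacing $y^Q$ by $y'$ changes the sum by at most $|Q|\sqrt{C_0D}\,\Delta_t=O(D^{3/2})$. The number of ordered adjacent pairs inside $Q$ is $D\,1_Q^TG1_Q=O(D^{3/2})$, by (G1). Taking $Q=\partial j$ gives $(G^2|w'_t|)_j=o(1)$. The lemma now follows from (20). $\square$

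## B Proofs for contraction and locality

### B.1 Proof of Lemma 6.2

Admissibility gives $(I+\mu M)^{-1}=I-\mu\Lambda+\mu P+O(\mu\theta+\mu^2)$. Substituting this into (4) proves (5).

Now let $h=0$. Squaring (5) and using convexity,
$$\|z^+\|^2\le\big(1-\tfrac\mu{2K}\big)\|z\|^2+C_1\mu\|zP\|^2 .$$
Set $P_{T+1}=(I+\mu M_T)P_T(I+\mu M_T)^T$ to cover the last step. With $z'=z-\mu zP\Gamma$ and $4\mu K_1\le1$,
$$z^+P^+(z^+)^T\le z'Pz'^T+\mu\theta\|z^+\|^2\le zPz^T-\mu\gamma'\|zP\|^2+C\mu\theta\|z\|^2 .$$
Hence, for large $n$, the quantity $\|z\|^2+(C_1/\gamma')zP_tz^T$ decreases by at least $\mu\|z\|^2/(4K)$ in each step. It is comparable to $\|z\|^2$, with constants depending only on $r,K,\gamma'$. This proves exponential decay when $h=0$. The general case follows by superposition. $\square$

### B.2 Proof of Lemma 6.3

Define the weights
$$a_l=D^{-0.45\max\{\operatorname{dist}(l,j)-1,\,0\}},$$
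with $a_l=0$ at infinite distance. They equal $1$ on $\partial j$ and change by at most a factor $D^{0.45}$ along an edge. By (G1),
$$\|a\|^2\le\sum_{\ell\ge0}\min\{n,(C_0D)^\ell\}D^{-0.9(\ell-1)}\le n^{0.1+o(1)}.$$
Since $z\ge0$,
$$\|a\circ Gz\|\le D^{0.45}\|G(a\circ z)\|\le C_0D^{-0.05}\|a\circ z\|+D^{0.45}\|a\|\operatorname{rms}(z).$$

Every weak vertex $i\ne i(j)$ has distance at least $0.35\log n/\log\log n$ from $j$, so $a\le n^{-0.15}$ on $\partial i$. Together with $|\mathcal W|\le n^{0.1}$, this gives
$$\|a\circ\phi\|\le\|\phi|_{\partial i(j)}\|+n^{-0.1}\max_i\|\phi|_{\partial i}\| .$$
Thus $x_t=\|a\circ z_t\|$ satisfies $x\le C\omega+o(1)\mathcal Fx$. The claim follows from (6) and $\|z_t|_{\partial j}\|\le x_t$. $\square$
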